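# Shared Information in Interacting Principal–Agent Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Members of a team often know some of the same things. With a continuum of types, their joint type law may then have no density, and the existence theorem of Roberson (2026) for $\varepsilon$-relaxed principals' equilibrium does not apply. We ask which forms of shared information are compatible with existence. Throughout, mechanisms are Borel, spaces are compact, and information is absolutely continuous across teams. Payoffs are bounded, measurable in types, and continuous in decisions.

Equilibrium exists for every $\varepsilon>0$ when teammates observe overlapping subsets of finitely many signals with a joint density. No baseline-dominant decision is needed. When each type considers only countably many team profiles possible, we obtain a complete classification. Equilibrium exists for all decision spaces, payoffs and $\varepsilon>0$ if and only if, in every team of exactly two members, almost every common-knowledge component carries a proper prior. For example, let teammates read a uniform point of $\mathbb R/\mathbb Z$ with independent errors of $0$ or $\alpha$. Existence is guaranteed with three or more members, and with two members exactly when $\alpha$ is rational. The counterexamples use hidden actions and, as in Myerson (1982), a principal's decision that the two members do not observe. On the circle they have continuous payoffs.

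## 1. Introduction

People who work together usually know some of the same things. Two engineers see the same test result, or two inspectors measure the same part with slightly different instruments. A principal can use this overlap to check one report against another. She must then also decide what to do when the reports disagree.

Roberson (2026) studies principals who design mechanisms for interacting teams. Exact equilibrium among such principals can fail to exist (Myerson, 1982). Roberson restores existence by allowing each agent an ex ante regret of $\varepsilon>0$, while the principals still optimize exactly. His theorem requires each team's type law to have a positive density with respect to the product of its marginals. This prevents any two teammates from observing the same continuously distributed variable.

The assumption lets one identify a mechanism with the outcome law it induces under truthful reporting. Without it, a lie can lead to report profiles that never occur on path, and the outcome law says nothing about how they are treated. Which forms of shared information still permit an equilibrium?

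We give two sets of results, for Borel mechanisms and with absolute continuity maintained across teams. First, equilibrium exists when teammates observe overlapping subsets of finitely many signals with a joint density. This covers complete information within a team, a common signal combined with private ones, and information shared along a network. It also extends Roberson's theorem by removing his baseline-dominance assumption.

Second, we classify the structures with *discrete beliefs*, in which each type considers only countably many team profiles possible. Teams of three or more members never cause nonexistence. For a team of two, the beliefs on each common-knowledge component determine a prior on that component, up to scale. If this prior is almost always summable, the team causes no difficulty. Otherwise there are payoffs for which no $\varepsilon$-relaxed equilibrium exists for any $\varepsilon\in(0,1]$. For two members, the classification extends to beliefs that have both a discrete and an absolutely continuous part.

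The counterexamples use infinite decision spaces, hidden actions, and a decision that the two members do not observe. Such a decision is part of Myerson's model. In Roberson's model it is the action of an additional, uninformed member. In the leading example, all of Roberson's assumptions hold except the within-team density.

Section 2 discusses related work, and Section 3 presents the example. Sections 4 and 5 give the model and the information structures. Section 6 states the existence theorem, Section 7 states its converse, and Section 8 concludes. The proofs are in Appendices A and B.

## 2. Related Literature

The first related literature establishes existence through induced laws. It begins with Milgrom and Weber (1985) and Balder (1988), and absolute continuity remains a standard assumption in it (e.g., Greinecker, Meier and Podczeck, 2026). Kadan, Reny and Swinkels (2017) apply the method to a single principal, and Roberson (2026) applies it to several. We use Roberson's equilibrium concept and fixed-point scheme. Our contribution concerns whether the set of feasible laws is closed. As in Hart and Nisan (2026), we control a limit mechanism through the limit of the agents' interim values.

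The second literature studies Bayesian games without absolute continuity. Measurable equilibria can fail to exist (Simon, 2003; Hellman, 2014). The closest result is that of Hellman and Levy (2017). For purely atomic types, they show that Bayesian equilibria exist when the common-knowledge relation is smooth. They also show that every nonsmooth relation arises from some game without an equilibrium, and they connect smoothness to priors on components.

Our properness condition is their smoothness condition, up to a null set, but it plays a different role here. A principal's problem is convex, so no difficulty arises on path, and the condition matters only for teams of two. Our converse also holds for the given prior and beliefs. Irrational rotations are a familiar source of examples in this area; see Lehrer and Samet (2011).

The third literature concerns cross-checking of reports. It is well known that majority reports can expose a liar (Postlewaite and Schmeidler, 1986) and that two agents are a special case (Moore and Repullo, 1990; Dutta and Sen, 1991). There the issue is whether any decision deters both suspects. Here the issue is whether deterrents can be chosen measurably. Our category argument is in the spirit of results on selecting ends of Borel graphs (Hjorth and Miller, 2009).

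## 3. A Measurement Example

Fix $\alpha\in(0,1/2)$. A state $\theta$ is uniform on the circle $\mathbb R/\mathbb Z$. Member $i$ of a team observes
$$t_i=\theta+\alpha e_i,$$
where the $e_i$ are fair bits, independent of each other and of $\theta$. He knows that each teammate's reading is $t_i-\alpha$, $t_i$ or $t_i+\alpha$. The orbit $t_i+\alpha\mathbb Z$ is common knowledge.

Suppose that the principal has a sequence of feasible mechanisms whose payoffs approach her supremum. Suitable averages of them converge almost everywhere. This determines a limit on almost every report profile whose entries lie in one orbit. She must still deter reports from other orbits.

With three members, someone who names another orbit is outvoted. The principal can replace his report by a fixed one, and no further limits are needed.

With two members, she sees two orbits and cannot tell which is the true one. Each pair of orbits poses its own system of incentive constraints. If $\alpha$ is rational, the orbits are finite and she can select a solution for each pair measurably. If $\alpha$ is irrational, she can still handle almost every pair. That is insufficient, because a member knows his own orbit and can aim his lie at an exceptional pair. Corollary 2 shows that for some continuous payoffs this problem cannot be repaired.

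## 4. Model

### 4.1 Primitive Spaces

There are $N\ge1$ teams, and team $j$ has $n_j$ members. Member $i$ of team $j$ has type space $T_{ij}$. The profile of all types has law $H$, with marginal $H_j$ on team $j$. The team's decision space is
$$D_j=D_p\times D_c\times D_a^{n_j}.$$
Here $d_p$ is a decision announced to the team, $d_c$ is a confidential decision, and the remaining coordinates are the members' actions. Members' utilities $u_{ij}$ and principals' utilities $\pi_j$ depend on all types and all decisions.

Roberson's timing is the case in which $D_c$ is a singleton. Myerson's is the case in which $D_p$ is a singleton. A confidential decision can be represented in Roberson's model as the action of an extra member with a constant type and constant utility.

### 4.2 Mechanisms

Fix a team and drop its index. Write $T=\prod_iT_i$ and $P=H_j$. Let $P_i$ be the law of $t_i$, and let $\beta_i(\cdot\mid t_i)$ be the conditional law of the team's profile given $t_i$.

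A *mechanism* is a Borel map $m:T\to\Delta(D)$. Members report privately, and the mechanism draws a decision. Each member then sees $d_p$ and his own recommendation, and chooses an action. The law of types and decisions under truthful and obedient play is
$$\mu(m)=P(dt)\,m(dd\mid t).$$
We do not identify mechanisms that agree $P$-almost everywhere, since they may treat lies differently.

### 4.3 Principals' Problems

Given the other teams' mechanisms, let $v_i(t,d)$ be member $i$'s expected utility when his team has types $t$ and takes decision $d$, and the other teams are truthful and obedient. The value of report $r_i$ to type $t_i$ is
$$G_i^m(t_i,r_i)=\sup_g\int\!\!\int v_i(t,d^g)\,m(dd\mid r_i,t_{-i})\,\beta_i(dt\mid t_i).$$
The supremum is over Borel rules $g:D_p\times D_a\to D_a$, and $d^g$ is $d$ with $d_i$ replaced by $g(d_p,d_i)$. Put $\bar G_i^m(t_i)=\sup_{r_i}G_i^m(t_i,r_i)$. Member $i$'s *regret* is
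$$R_i(m)=\int\bar G_i^m\,dP_i-\int v_i\,d\mu(m).$$
Lemma 2 shows that the first integral is well defined. A mechanism is *$\varepsilon$-IC* if $R_i(m)\le\varepsilon$ for every $i$.

**Definition 1.** A profile of mechanisms is an *$\varepsilon$-relaxed equilibrium* if each principal's mechanism is $\varepsilon$-IC against the others and maximizes her expected utility among all such mechanisms.

This is the version of Roberson's concept that tests all reports. It appears in the last sentence of his Theorem 1.

## 5. Assumptions and Information Structures

The following assumptions are maintained throughout.

**Assumption 1.** All type and decision spaces are nonempty compact metric spaces.

**Assumption 2.** $H$ is absolutely continuous with respect to $\bigotimes_jH_j$.

**Assumption 3.** Utilities are bounded, Borel, and continuous in decisions.

The remaining definitions concern a single team.

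**Definition 2.** The team has *shared signals* if there are finitely many compact metric spaces $(X_k)_{k\in K}$ and sets $K_i$ covering $K$ such that $T_i=\prod_{k\in K_i}X_k$ and $P$ is the law of $(x_{K_i})_i$. The law of the signal vector $x$ must be absolutely continuous with respect to a product probability $\nu=\bigotimes_k\nu_k$.

**Definition 3.** The team has *discrete beliefs* if $\beta_i(\cdot\mid t_i)$ is purely atomic for every $i$ and almost every $t_i$.

Suppose that beliefs are discrete. Start with the profiles that are atoms of every member's belief. Repeatedly delete those at which some member gives positive probability to the complement of the current set. This leaves a conull Borel set $\Omega$ of *states*. At each state, every member gives that state positive probability and gives $\Omega$ probability one.

Call two states adjacent if some member has the same type in both. The connected classes are the *components*. They are countable, and it is common knowledge which one has occurred. Because states are atoms of beliefs, the union of the components that meet a null set is null.

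The Radon–Nikodym cocycle of $P$ (Kechris and Miller, 2004, Section 8) therefore supplies positive *weights* $w(\omega)$. They are determined up to a common factor on each component, their ratios are Borel, and they have the following property.

> **(W)** If the fibers of a Borel map lie within components, then the conditional law of the state on almost every fiber is proportional to $w$.

In particular, each belief is proportional to $w$ on its support. Thus $w$ is a common prior on the component, possibly of infinite mass.

**Definition 4.** A law with discrete beliefs is *proper* if almost every component has finite total weight, and *improper* otherwise. A *discrete part* of an arbitrary team law $P$ is a Borel set $\Omega$ such that $P(\Omega)>0$ and $P(\cdot\mid\Omega)$ has discrete beliefs. It is called proper or improper according to that conditional law.

## 6. Equilibrium Existence

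**Theorem 1.** *Under Assumptions 1–3, suppose that each team satisfies one of the following conditions.*

*(a) It has shared signals.*

*(b) It has discrete beliefs and at least three members.*

*(c) It has two members and a proper discrete part, outside which $P$ is absolutely continuous with respect to $P_1\otimes P_2$.*

*Then an $\varepsilon$-relaxed equilibrium exists for every $\varepsilon>0$. If $N=1$, one also exists for $\varepsilon=0$.*

Appendix A proves the theorem. The main step shows that a limit of feasible outcome laws is induced by a feasible Borel mechanism. In case (a), a disagreement either identifies the liar or leaves two suspects. We take a separate limit for each two-suspect dispute, and overrule a suspect whose report makes that limit ill defined. In case (b), a member who leaves the true component is always identified. In case (c), properness lets us take a separate limit for each pair of components.

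### Comparison with Roberson's Theorem 1

**Information.** Roberson's within-team density is case (a) with disjoint sets $K_i$. We allow these sets to overlap, and the density may vanish or be unbounded.

**Baseline decisions.** Roberson assumes a decision at which obedience is optimal whatever the types and the other teams' decisions. Lemma 4 replaces this assumption. It shows that mechanisms with arbitrarily small regret exist under every team law.

**Exact incentives.** Take $N=1$ and $\varepsilon=0$, with $D_p$ and $D_c$ singletons. Case (b) then gives a Borel communication equilibrium in every common-prior game that satisfies Assumptions 1 and 3 and has discrete beliefs and at least three players. Such games can have no measurable Bayesian equilibrium (Simon, 2003).

## 7. Nonexistence and the Classification

**Theorem 2.** *Fix compact metric type spaces and a law $H$ satisfying Assumption 2. Suppose that some two-member team has an improper discrete part. Then there are decision spaces and payoffs satisfying Assumptions 1 and 3 for which no $\varepsilon$-relaxed equilibrium exists for any $\varepsilon\in(0,1]$.*

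In the game constructed in Appendix B, the members can bet against their principal on her confidential decision. She can make the value of betting arbitrarily small, so an optimal mechanism must make it zero. This imposes a system of equalities on all pairs of reports from two conull sets. We average these equalities along a family of couplings of the two reports. The resulting system has no Borel solution, by the Baire category theorem.

Theorems 1 and 2 combine as follows. A one-member team has shared signals, so it needs no separate treatment.

**Corollary 1.** *Under Assumptions 1–3, suppose that every team has shared signals, or has discrete beliefs, or has two members and a discrete part outside which $P\ll P_1\otimes P_2$. Then an $\varepsilon$-relaxed equilibrium exists for all decision spaces, all payoffs and all $\varepsilon>0$ if and only if no two-member team has an improper discrete part.*

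**Corollary 2.** *Consider independent teams of $n$ members, each with the information of Section 3.*

*(i) If $n\ne2$ or $\alpha$ is rational, an $\varepsilon$-relaxed equilibrium exists for every $\varepsilon>0$ and all decision spaces and payoffs satisfying Assumptions 1 and 3.*

*(ii) If $n=2$ and $\alpha$ is irrational, there are compact decision spaces and jointly continuous payoffs, with a baseline-dominant decision, for which no $\varepsilon$-relaxed equilibrium exists for any $\varepsilon\in(0,1]$.*

In (ii), assign the confidential decision to an uninformed third member. The game then satisfies Roberson's Assumptions 1, 2, 4 and 5, with the member-specific utilities that he permits. His within-team density assumption therefore cannot simply be deleted. This is consistent with Theorem 1(b), because the uninformed member's beliefs are not discrete.

The improper part can be arbitrarily unlikely. Suppose that two readings are independent and uniform with probability $1-\delta$, and follow Section 3 with irrational $\alpha$ otherwise. Theorem 2 applies for every $\delta>0$, with payoffs that are Borel in types.

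## 8. Conclusion

Relaxed equilibrium survives when teammates observe overlapping signals, and under discrete beliefs it survives in every team of three or more. For two members with discrete beliefs, it is guaranteed exactly when the common prior remains proper after conditioning on what they commonly know.

Three limits of these results should be noted. We do not classify all singular laws. We do not know whether the converse holds with finite decision spaces, or when a two-member team observes the principal's entire decision. Finally, the converse uses the Baire property of Borel sets. It does not address universally measurable mechanisms, for which other ways of taking limits are available under additional axioms (see Nutz, 2014).

## Appendix A. Proof of the Existence Theorem

We use two standard facts.

- Among laws on a product of compact metric spaces with a fixed first marginal, narrow convergence implies convergence of the integrals of every Carathéodory function. Such a function is measurable in the first variable, continuous in the second, and bounded by an integrable function of the first (Balder, 1988).
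- A Borel set with countable sections has a Borel projection, and its sections can be enumerated by Borel maps. This is the Lusin–Novikov theorem (Kechris, 1995, Theorem 18.10).

Let $\mathcal L_j$ be the set of laws of team $j$'s types and decisions with type marginal $H_j$. It is convex, and it is compact and metrizable in the narrow topology.

### A.1 Preliminaries

**Lemma 1 (Continuity).** *Principal $j$'s expected utility is continuous on $\prod_k\mathcal L_k$ and affine in $\mu_j$. Her members' regrets depend on the other teams only through $\mu_{-j}$. They are continuous in $\mu_{-j}$, uniformly in her own mechanism.*

*Proof.* Let $h$ be the density in Assumption 2. Expected utility is $\int\pi_jh\,d\bigotimes_k\mu_k$, which gives the first claim.

Choose a version of $h$ for which $h(t,\cdot)$ integrates to one for every profile $t$ of team $j$. Then
$$v_i(t,d)=\int u_{ij}\,h\;d\textstyle\bigotimes_{k\ne j}\mu_k.$$
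For fixed $(t,d)$ this is continuous in $\mu_{-j}$. For fixed $t$ it is equicontinuous in $d$, uniformly in $\mu_{-j}$. To see this, integrate the modulus of continuity of $u_{ij}$ in decisions against $h(t,\cdot)$ and use dominated convergence.

Hence $\mu_{-j}^q\to\mu_{-j}$ implies $\int\max_d|v_i^q-v_i|\,dP\to0$. The regret of any mechanism changes by at most twice this integral. ∎

Call $m(r_i,\cdot)$ the *row* of report $r_i$.

**Lemma 2 (Deviation values).** *The function $G_i^m$ is Borel, and $\bar G_i^m$ is universally measurable. For fixed $t_i$, the value of a row is convex in the row, including under integral averages. It is also lower semicontinuous under $\beta_i(\cdot\mid t_i)$-almost sure convergence of rows.*

*Proof.* We follow Roberson's value-density argument. Randomized action rules are averages of pure rules, so they do not raise the supremum. By Lusin's theorem and the extension theorem of Dugundji (1951), a Borel rule agrees with a continuous rule $D_p\times D_a\to\Delta(D_a)$ outside an event of arbitrarily small probability.

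The continuous rules form a separable space under uniform convergence. The supremum can therefore be taken over one fixed countable set of them. For each such rule, the payoff is Borel in $(t_i,r_i)$, linear in the row, and continuous under almost sure convergence. This proves the claims about $G_i^m$. The sets $\{\bar G_i^m>c\}$ are projections of Borel sets, and hence are universally measurable. ∎

A sequence of *forward combinations* of $(f^q)$ is a sequence whose $q$th term is a finite convex combination of $f^q,f^{q+1},\ldots$. The next lemma adds a parameter to a familiar compactness device (see Delbaen and Schachermayer, 1994).

**Lemma 3 (Forward combinations).** *Let $\Theta$ and $Y$ be standard Borel spaces, and let $\lambda$ be a probability on $Y$. Let $f^q:\Theta\times Y\to\ell^2$ be uniformly bounded and Borel. There are forward combinations $\tilde f^q$, with coefficients that are Borel functions of $\vartheta\in\Theta$ alone, such that $\tilde f^q(\vartheta,\cdot)$ converges $\lambda$-almost everywhere for every $\vartheta$.*

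*Proof.* Enumerate the rational convex combinations. Let $a_p(\vartheta)$ be the infimum of the squared $L^2(\lambda)$ norm over combinations with indices at least $p$. It increases to a finite limit $a(\vartheta)$.

Let $p(q)$ be the least $p\ge q$ with $a_p>a-4^{-q}$. Let $\tilde f^q$ be the first combination with indices at least $p(q)$ and squared norm below $a+4^{-q}$. These choices are Borel in $\vartheta$.

The midpoint of $\tilde f^q$ and $\tilde f^{q+1}$ uses indices at least $p(q)$. The parallelogram law therefore gives $\|\tilde f^{q+1}-\tilde f^q\|^2\le8\cdot4^{-q}$. The norms of the increments are summable, so the sequence converges almost everywhere. ∎

The lemma applies to mechanisms, because $\Delta(D)$ is affinely homeomorphic to a compact subset of $\ell^2$.

### A.2 Mechanisms with Small Regret

The next proof adapts the minimax argument of Hart and Schmeidler (1989).

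**Lemma 4.** *For every team law, every $\mu_{-j}$ and every $\eta>0$, some mechanism has all regrets at most $2\eta$.*

*Proof.* Fix $d_p$ and $d_c$. By dominated convergence, there is a finite net $A\subset D_a$ such that rounding a member's action to $A$ changes $v_i(t,\cdot)$ by at most a function of $t$ with integral below $\eta$. Let $\mathcal C$ be the set of continuous maps $T\to\Delta(A^n)$.

Let $\Sigma_i$ be the compact convex set of laws on $T_i\times T_i\times A^A$ with first marginal $P_i$. An element $\sigma_i$ specifies a random report and action rule for each type. Let $\gamma_i(m,\sigma_i)$ be the expected gain from this deviation.

For $m\in\mathcal C$, a type's payoff from a given rule is continuous in his report. Hence $\gamma_i(m,\cdot)$ is continuous. A nearly optimal report and rule can also be chosen measurably from a countable set, so
$$R_i(m)\le\max_{\Sigma_i}\gamma_i(m,\cdot)+\eta.$$

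We use the minimax theorem for a function that is affine on each of two convex sets, one of which is compact, and is continuous on the compact one (Fan, 1953). Apply it to $\mathcal C$ and the convex hull of the disjoint union of the $\Sigma_i$. It then suffices to show that
$$\inf_{m\in\mathcal C}\max_i\gamma_i(m,\sigma_i)\le0$$
for each fixed profile $(\sigma_i)$.

For a Borel map $s:T_i\to\Delta(A)$, let $\Phi_is(t_i)$ be the law of $g(a)$, where $(r_i,g)\sim\sigma_i(\cdot\mid t_i)$ and $a\sim s(r_i)$. Start from any such $s$ and set
$$s_i=\frac1L\sum_{l<L}\Phi_i^ls.$$
Then $\|\Phi_is_i(t_i)-s_i(t_i)\|_1\le2/L$ for every $t_i$. The mechanism $m(r)=\bigotimes_is_i(r_i)$ therefore satisfies $\gamma_i(m,\sigma_i)\le2\|v_i\|_\infty/L$.

Finally, let $\lambda$ be the sum of $P$ and the $n$ laws of reports induced by the $\sigma_i$. Approximate $m$ in $L^1(\lambda)$ by elements of $\mathcal C$. The gains converge, which proves the claim. ∎

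### A.3 The Fixed Point

Call a team law *closed* if the following holds for all decision spaces and payoffs. Whenever $\mu(m^q)\to\mu$ and $\limsup_qR_i(m^q)\le\varepsilon$ for every $i$, some $\varepsilon$-IC mechanism has law $\mu$.

**Proposition 1.** *The conclusion of Theorem 1 holds if every team law is closed.*

*Proof.* Let $\varepsilon>0$, and let $\mathcal F_j(\mu_{-j})\subset\mathcal L_j$ be the set of laws of $\varepsilon$-IC mechanisms. It is nonempty by Lemma 4 and convex by Lemma 2. Its graph is closed by Lemma 1 and the hypothesis.

For lower hemicontinuity we use Roberson's mixing argument. Mix a feasible mechanism with a small amount of one whose regrets are at most $\varepsilon/2$. The mixture has regrets below $\varepsilon$, so by Lemma 1 it remains feasible at nearby $\mu_{-j}$.

Berge's theorem now shows that best responses are upper hemicontinuous, with nonempty compact convex values. The Kakutani–Fan–Glicksberg theorem gives a fixed point in $\prod_j\mathcal L_j$. Feasible mechanisms with these laws form an equilibrium.

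If $N=1$ and $\varepsilon=0$, Lemma 4 and closedness show that the set of feasible laws is nonempty and compact. The principal's maximum is therefore attained. ∎

### A.4 Closedness

Fix $m^q$, $\mu$ and $\varepsilon$ as in the definition of closedness. Call a row *safe* for $t_i$ if it is $\beta_i(\cdot\mid t_i)$-almost surely the limit of forward combinations of the rows $m^q(r_i',\cdot)$, for one fixed report $r_i'$ and constant coefficients. Averages of such rows are also called safe.

**Lemma 5.** *Let $\lambda$ be a finite measure on $T$ with $P\ll\lambda$. After replacing $(m^q)$ by forward combinations, we may assume the following.*

*(i) The sequence $m^q$ converges $\lambda$-almost everywhere.*

*(ii) Suppose that a mechanism $m$ equals $\lim m^q$ $P$-almost everywhere, and that all of member $i$'s rows are safe for almost every $t_i$, for each $i$. Then $m$ is $\varepsilon$-IC and has law $\mu$.*

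*Proof.* Choose uniformly bounded Borel functions $W_i^q\ge\bar G_i^{m^q}$, with equality $P_i$-almost everywhere. Apply Lemma 3, without a parameter, to $t\mapsto(m^q(t),(W_i^q(t_i))_i)$. Replace both sequences by the resulting combinations.

By convexity we still have $\bar G_i^{m^q}\le W_i^q$. Now (i) holds, and $W_i^q\to W_i$ almost everywhere, where
$$\int W_i\,dP_i\le\int v_i\,d\mu+\varepsilon.$$
In (ii), dominated convergence gives $\mu(m)=\mu$. By Lemma 2, a safe row is worth at most $W_i(t_i)$ whenever $W_i^q(t_i)$ converges. Hence $R_i(m)\le\varepsilon$. ∎

Below, $m^\infty$ denotes $\lim m^q$ where the limit exists, and a fixed decision elsewhere.

**Proposition 2.** *A law with shared signals is closed.*

*Proof.* Call a signal *private* if only one member sees it, and *shared* otherwise. A report profile is *consistent* if all reports of each signal agree. Identify consistent profiles with signal vectors, and apply Lemma 5 with $\lambda=\nu$. Choose versions of the beliefs under which the signals a member does not see have a law absolutely continuous with respect to the corresponding factors of $\nu$.

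*Consistent reports.* Call $r_i$ *regular* if $m^q$ converges at the signal vector $(r_i,x_{K\setminus K_i})$ for $\nu$-almost every $x_{K\setminus K_i}$. By Fubini's theorem, almost every report is regular. At a consistent profile, redraw from $\nu$ the private signals of every member whose report is irregular. Then apply $m^\infty$. This defines $m$ on consistent profiles, and $m=m^\infty$ $P$-almost everywhere.

Almost every type $t_i$ has two properties. His teammates' truthful reports are almost surely regular, and redrawing his own private signals almost surely gives a regular report. Fix such a type for the rest of the proof.

Suppose that he reports all his shared signals truthfully. If his report is regular, its row is almost surely the limit of the corresponding rows of $m^q$. If it is irregular, its row is an average of such limits. In both cases the row is safe.

*Suspects.* At an inconsistent profile, call a member a *suspect* if deleting his report restores consistency. Every suspect belongs to every disagreeing pair, so there are at most two. To *overrule* a suspect is to replace his reports of shared signals by those of his teammates, and then to apply the rule for consistent profiles.

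If there is no suspect, take a fixed decision. If there is exactly one, overrule him.

*Two suspects.* Suppose that the suspects are $i$ and $l$, and let $J=K_i\cap K_l$. All disagreement concerns signals seen only by these two members. The profile is thus described by the *dispute*
$$\vartheta=(r_i|_J,\ r_l|_J)$$
and the agreed values $(y_i,y_l,y_0)$ of the signals in $K_i\setminus J$, $K_l\setminus J$ and $K\setminus(K_i\cup K_l)$.

For each pair $\{i,l\}$, Lemma 3 gives forward combinations, with coefficients depending on $\vartheta$, that converge for $\nu$-almost every $(y_i,y_l,y_0)$ at every $\vartheta$. Say that $i$ *passes* if they converge at his $y_i$ for almost every $(y_l,y_0)$. Define passing for $l$ in the same way. If exactly one suspect fails, overrule him. Otherwise use the limit where it exists, and a fixed decision elsewhere. This completes the definition of a Borel mechanism.

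*Lies about shared signals.* Suppose that our type $t_i$ lies about some shared signal. He is then a suspect. A teammate $l$ is also a suspect exactly when all the shared signals he lied about are seen only by $i$ and $l$. Thus $(t_i,r_i)$ determines the set of suspects. If there are two, it also determines $\vartheta$ and $y_i$.

If he is the only suspect, he is overruled, and his row is safe by the consistent case. If there are two suspects, Fubini's theorem at this fixed $\vartheta$ shows that $l$ passes for almost every $y_l$. Hence $l$ passes almost surely under $i$'s belief. If $i$ fails, he is therefore overruled almost surely. If he passes, his row is almost surely the limit of the combinations attached to $\vartheta$.

Every row is safe, and Lemma 5 applies. ∎

**Proposition 3.** *A law with discrete beliefs and at least three members is closed.*

*Proof.* Each type that occurs in $\Omega$ belongs to a unique component. Let Borel maps $\rho_1,\rho_2,\ldots$ enumerate, for each state $\omega$, the report profiles whose entries all belong to the component of $\omega$. Fix a report $r_i^0$ for each member. Apply Lemma 5 with
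$$\lambda=P+\sum_k2^{-k}\operatorname{law}(\rho_k(\omega))+\sum_i\operatorname{law}(r_i^0,\omega_{-i}),\qquad\omega\sim P.$$

Call $i$ an *outsider* at a report profile if all the other reports belong to one component and his does not. Since $n\ge3$, there is at most one outsider. Define $m$ by replacing an outsider's report with $r_i^0$ and then applying $m^\infty$. There is no outsider on path.

Consider a type $t_i$ outside a null set. If he reports within his component, there is no outsider, and $m^q$ converges at every resulting profile. If he makes any other report, he is surely the outsider, and his row is almost surely $\lim m^q(r_i^0,\cdot)$. Every row is safe. ∎

**Proposition 4.** *A law satisfying condition (c) is closed.*

*Proof.* Discard the null set of components of infinite weight in the discrete part. Each remaining component has finitely many heaviest states, so a Borel order selects one of them.

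Partition $T_i$ into countable *cells*: the types of member $i$ in one component form a cell, and every other type is a singleton cell. The selected states give a Borel choice of representative for each cell. Almost every type's belief is the sum of a part carried by one of his teammate's cells and a part absolutely continuous with respect to his teammate's marginal.

Apply Lemma 5 with $\lambda=P+P_1\otimes P_2$. Call $r_1$ regular if $m^q(r_1,\cdot)$ converges $P_2$-almost everywhere, and define regularity of $r_2$ in the same way. Almost every report is regular.

Next apply Lemma 3, taking the parameter to be a pair of cell representatives. Enumerate the product of the two cells by $\mathbb N^2$, and give $\mathbb N^2$ a probability with full support. We obtain combinations that converge everywhere on each product of cells. Their limit $m'$ is Borel, and it equals $\lim m^q$ wherever that limit exists. Define $m$ by replacing irregular reports with fixed regular ones and then applying $m'$.

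For almost every $t_1$, the teammate's report is almost surely regular. Given a regular $r_1$, take the combinations attached to the cell of $r_1$ and the cell carrying the discrete part of his belief. If there is no such part, use any cell. These combinations converge to $m'(r_1,\cdot)$ on that cell, and also $P_2$-almost everywhere. The row is therefore safe. An irregular report has the row of a regular one, and member 2 is treated symmetrically. ∎

Propositions 1–4 prove Theorem 1.

## Appendix B. Proof of the Nonexistence Theorem

### Step 0: reduction

All payoffs of the given team will depend only on its own types and decisions. The other teams receive zero. It suffices to show that this team's principal has no optimal $\varepsilon$-IC mechanism.

Let $\Omega$ be the union of the components of infinite weight in the improper discrete part. Given a game under $P(\cdot\mid\Omega)$, multiply all payoffs by $\mathbf 1_\Omega/P(\Omega)$ and use the law $P$ instead. Each type's deviation values are multiplied by $\beta_i(\Omega\mid t_i)/P(\Omega)$, which is the density of the conditional marginal with respect to $P_i$. All regrets and expected payoffs are therefore unchanged.

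We may thus assume that $P$ itself has discrete beliefs and that every component has infinite weight.

Let $S_i$ be the set of member $i$'s types that occur in $\Omega$. Join two of them by an edge if some type of the other member considers both possible. This is a locally countable Borel graph. The weight of a type is the sum of the weights of its states, which is finite. Every connected component of the graph has infinite weight.

### Step 1: blocks

Fix $i$ and write $S=S_i$. A *block system* is a Borel equivalence relation on $S$ whose classes are finite and connected. The next lemma is a weak relative of the ergodic theorem of Tserunyan (2022), and we prove it directly.

**Lemma 6.** *There are increasing block systems $E_0\subset E_1\subset\cdots$ such that $w(s)/w([s]_{E_n})\to0$ for almost every $s$.*

*Proof.* For a Borel equivalence relation $E$ whose classes lie within components, put
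$$q_E(s)=\frac{w(s)}{w([s]_E)},\qquad\Psi(E)=\int q_E\,dP_i.$$
Let $E_0$ be equality. Choose $E_{n+1}$ so that $\Psi(E_{n+1})$ is within $2^{-n}$ of the infimum over block systems containing $E_n$. Let $E=\bigcup_nE_n$, and suppose that $B=\{q_E>0\}$ has positive measure.

The $E$-classes in $B$ have finite weight, so each has an edge leaving it. The points of $B$ at which such edges start form a set of positive measure, since this set meets every class in $B$. By the Feldman–Moore theorem, countably many Borel involutions cover all the edges (Kechris and Miller, 2004, Theorem 1.3). Hence there are a Borel involution $\gamma$ and a Borel set $A\subset B$ of positive measure such that, for $s\in A$, the point $\gamma s$ is adjacent to $s$ and lies outside $[s]_E$.

On $B$, let $b(s)$ be a heaviest point of $[s]_E$, with ties broken by a Borel order. Off $B$, let $b(s)=s$. Then $b(s)\ne b(\gamma s)$ on $A$. Using a countable separating family and the Lusin–Novikov theorem, shrink $A$ to a set of positive measure on which $b$ is injective and for which $b(A)$ and $b(\gamma A)$ are disjoint. Now each $E$-class contains at most one point of $A$, and no class meets both $A$ and $\gamma A$.

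Let $E_n'$ be generated by $E_n$ and the pairs $(s,\gamma s)$ with $s\in A$. Each block that meets $A$ is attached to one block that does not, and each block receives finitely many attachments. Thus $E_n'$ is a block system. We have $q_{E_n'}\le q_{E_n}$ everywhere, and on $A$,
$$\frac1{q_{E_n'}(s)}\ge\frac1{q_{E_n}(s)}+\frac{w(\gamma s)}{w(s)}.$$
Since $q_E>0$ on $A$, it follows that
$$\limsup_n\Psi(E_n')<\Psi(E)=\lim_n\Psi(E_{n+1}).$$
This contradicts the choice of $E_{n+1}$. ∎

### Step 2: labels

Let $Y_0=\{0,1\}$, and let $Y_k$ be a set with $2\cdot4^k$ elements. For $k\ge1$, let $n_k$ be the number of surjections $Y_k\to Y_{k-1}$. List them as $\varphi_{k,z}$, with $z\in Z_k=\mathbb Z/n_k\mathbb Z$. Let $Z=\prod_{k\ge1}Z_k$, a compact group with its uniform law.

**Lemma 7.** *There are block systems $F_0\subset F_1\subset\cdots$ on $S$, a Borel map $c:S\to Z$, and a random pair $(s,\xi)\in S\times Z$ with $s\sim P_i$, having the following properties. Write $[s]_k$ for the $F_k$-class of $s$.*

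*(i) The coordinate $c_k$ is constant on $F_{k-1}$-classes.*

*(ii) For each $k$, the vector $(\xi_1,\ldots,\xi_k)$ is uniform and independent of $([s]_k,\xi_{k+1},\xi_{k+2},\ldots)$.*

*(iii) $\Pr(\xi\ne c(s))\le1/10$.*

*Proof.* Let $F_0$ be equality. The remaining $F_k$ will be a subsequence of the systems in Lemma 6.

Within each $F_k$-class, list the $F_{k-1}$-classes in a Borel order. Assign them consecutive subintervals of $[0,1)$, with lengths proportional to their weights. Let $I_k(s)$ be the interval assigned to $[s]_{k-1}$. Given $s$, draw independent variables $U_k$, each uniform on $I_k(s)$. Set
$$c_k(s)=\lfloor n_k\inf I_k(s)\rfloor,\qquad\xi_k=\lfloor n_kU_k\rfloor.$$
Property (i) is immediate.

By (W), $U_k$ is uniform on $[0,1)$ conditional on $[s]_k$. The later variables $U_l$ depend only on $[s]_k$ and fresh randomness. So $U_k$ is uniform and independent of $([s]_k,U_{k+1},\ldots)$. Since $[s]_{k-1}$ determines $[s]_k$, applying this observation at the levels $1,\ldots,k$ gives (ii).

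Suppose that $\xi_k\ne c_k(s)$ and $|I_k(s)|\le\eta$. Then $U_k$ lies within $\eta$ to the right of a multiple of $1/n_k$. Hence
$$\Pr(\xi_k\ne c_k(s))\le n_k\eta+\Pr(|I_k(s)|>\eta).$$
Given $F_{k-1}$, first choose $\eta$ small, and then choose $F_k$ far enough along the sequence of Lemma 6. This makes the bound at most $2^{-k}/10$. Summing over $k$ gives (iii). ∎

Apply the lemma to both members, obtaining labels $c^1$ and $c^2$. Extend them by zero outside $S_1$ and $S_2$.

### Step 3: the game

Let $D_p=\{\text{play},\text{stop}\}$. Let $D_c$ be the compact set of triples $(\zeta^1,\zeta^2,y)\in Z\times Z\times\prod_{k\ge0}Y_k$ that satisfy
$$y_{k-1}=\varphi_{k,\,\zeta^1_k-\zeta^2_k}(y_k)\qquad\text{for all }k\ge1.\tag{1}$$

A *bet* is a function of the types and the confidential decision, with values in $[-1,1]$. Member 1 has two countable families of bets.

- **Label bets.** For each $k\ge1$, he has the bet $\mathbf 1\{\zeta_k^2\ne c_k^2(t_2)\}$.

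- **Comparison bets.** Enumerate by Borel maps the types of member 2 that $t_1$ considers possible. Fix a level $k\ge1$, a point $\bar y\in Y_k$, and an ordered pair of indices in this enumeration. Let $s,s'$ be the corresponding types, and let $p,p'$ be their probabilities given $t_1$. The bet is zero unless $[s]_k=[s']_k$, in which case it is
$$\mathbf 1\{y_k=\bar y\}\,\big(p'\,\mathbf 1\{t_2=s\}-p\,\mathbf 1\{t_2=s'\}\big).$$

In the latter case, the expected value of the comparison bet after report $r_1$ is
$$pp'\,\big[m(y_k=\bar y\mid r_1,s)-m(y_k=\bar y\mid r_1,s')\big].\tag{2}$$
Member 2's bets are defined symmetrically.

List member $i$'s bets as $B_{i,1},B_{i,2},\ldots$, and add a sure loss $B_{i,0}=-1$. Let $D_a=\{0\}\cup\{2^{-l}:l\ge0\}$. Under "play", action $2^{-l}$ pays $2^{-l}B_{i,l}$ and action $0$ pays zero. Under "stop", each member receives $1$ whatever he does, so "stop" supplies a baseline-dominant decision. The principal's payoff is $-u_1-u_2$.

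Each bet is continuous in $d_c$, and the stakes tend to zero. Assumption 3 therefore holds.

### Step 4: optimal mechanisms

Action $0$ guarantees $\bar G_i^m\ge0$. The principal's payoff from an $\varepsilon$-IC mechanism is thus
$$\sum_i\Big(R_i(m)-\int\bar G_i^m\,dP_i\Big)\le2\varepsilon.\tag{3}$$

**Lemma 8.** *For $\varepsilon\in(0,1]$, the supremum of the principal's payoff is $2\varepsilon$.*

*Proof.* Let $\delta_L$ be the largest stake on a comparison bet of level greater than $L$. Then $\delta_L\to0$. Take $L$ with $\delta_L<\varepsilon$.

After reports $(r_1,r_2)$, choose "play" and set $\zeta^i=c^i(r_i)$. Let $y_L$ be a fixed point of $Y_L$. Determine the lower coordinates of $y$ by (1), and the higher ones by taking least preimages in a fixed order. Independently of everything else, recommend the sure loss to each member with probability $\varepsilon-\delta_L$, and action $0$ otherwise.

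A member learns nothing from what he observes. His label bets pay zero after every report. For $k\le L$, the coordinate $y_k$ depends only on the label coordinates $k+1,\ldots,L$, which are constant on $F_k$-classes. By (2), comparison bets of these levels have value zero.

Hence $\bar G_i^m\le\delta_L$, and the mechanism is $\varepsilon$-IC. It gives the principal $2(\varepsilon-\delta_L)$. ∎

Suppose that $m$ is optimal. By (3), $\bar G_i^m=0$ almost everywhere. Delete a Borel null union of components containing the exceptional types. This leaves conull sets $S_i^*\subset S_i$.

Consider a remaining type and any report he might make. Action $0$ shows that "stop" has probability zero. His label bets show that his teammate's label is recorded correctly. His comparison bets, taken in both orders, show that (2) vanishes. Because blocks are connected, the following statements hold for every $t\in S_1^*\times S_2^*$:

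> **(A)** Under $m(t)$, we have $(\zeta^1,\zeta^2)=(c^1(t_1),c^2(t_2))$ almost surely.
>
> **(B)** The law of $y_k$ under $m(t)$ depends only on $([t_1]_k,[t_2]_k)$.

The types $t_1$ and $t_2$ need not belong to the same component here, since each member can make any report.

### Step 5: the contradiction

Let $\kappa_i(\cdot\mid\xi)$ be a Borel version of the conditional law of $s$ given $\xi$ in Lemma 7 for member $i$. For each $x\in Z$, consider the following experiment. Draw $\xi$ uniformly from $Z$. Then draw independently
$$t_1\sim\kappa_1(\cdot\mid\xi+x),\qquad t_2\sim\kappa_2(\cdot\mid\xi).$$
Finally, draw a decision from $m(t_1,t_2)$. Write $\Pr_x$ for the resulting probability, which is Borel in $x$.

For every $x$, the pairs $(t_1,\xi+x)$ and $(t_2,\xi)$ have the laws in Lemma 7. In particular, $t\in S_1^*\times S_2^*$ almost surely. By (A) and Lemma 7(iii), we have $\zeta^1-\zeta^2=x$ with probability at least $4/5$. Equation (1) then gives, for every $x$ and $k$,
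$$\Pr\nolimits_x\big(y_0=\varphi_{1,x_1}\circ\cdots\circ\varphi_{k,x_k}(y_k)\big)\ge\frac45.\tag{4}$$

By Lemma 7(ii), the law of $[t_i]_k$ under $\kappa_i(\cdot\mid\xi)$ agrees, for almost every $\xi$, with a function of $(\xi_l)_{l>k}$. For each fixed $x$, both $\xi$ and $\xi+x$ avoid the exceptional sets almost surely. Together with (B), this shows that
$$\text{the law of }y_k\text{ under }\Pr\nolimits_x\text{ depends only on }(x_l)_{l>k}.\tag{5}$$

The two Borel sets
$$C_e=\{x:\Pr\nolimits_x(y_0=e)\le1/2\},\qquad e\in\{0,1\},$$
cover $Z$. One of them is therefore nonmeager. By the Baire property, it is comeager in some cylinder. Fix this $e$, and let the cylinder prescribe $x_1,\ldots,x_{k-1}$.

For each of the finitely many values of $x_k$, a comeager set of tails $(x_l)_{l>k}$ puts $x$ in $C_e$. Choose one tail that does so for every value of $x_k$. By (5), the law $\Lambda$ of $y_k$ is the same for all these values.

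The map $\varphi_{1,x_1}\circ\cdots\circ\varphi_{k-1,x_{k-1}}$ is onto, so it sends some $y^*\in Y_{k-1}$ to $e$. (If $k=1$, take $y^*=e$.) Take the quarter of the points of $Y_k$ that have the smallest $\Lambda$-probabilities. Map them bijectively onto $Y_{k-1}$, and map all other points to $y^*$. This is a surjection, so it equals $\varphi_{k,x_k}$ for some $x_k$.

For that value of $x_k$, inequality (4) gives
$$\Pr\nolimits_x(y_0=e)\ge\frac34-\frac15>\frac12.$$
This contradicts $x\in C_e$. No optimal mechanism exists, and Theorem 2 follows. ∎

### Proof of Corollary 2

The beliefs in Section 3 are discrete, and the components are finite when $\alpha$ is rational. Part (i) therefore follows from Theorem 1.

For (ii), all types in an orbit have equal weight. Form the $F_k$-classes by cutting each orbit between $s$ and $s+\alpha$ whenever $s\in[0,\ell_k]$, where $\ell_k\downarrow0$. An irrational rotation returns to each arc with bounded gaps, so the blocks at each level have bounded length. The block containing a given point grows without bound as the arc shrinks. Lemma 7 therefore holds if the $\ell_k$ decrease fast enough.

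In its proof, list the blocks in their order along the orbit. Each $c_k$ then has finitely many discontinuities. Multiply each label bet by a continuous function of the teammate's type that takes values in $[0,1]$ and vanishes exactly at these discontinuities.

Choose a continuous $\psi:\mathbb R/\mathbb Z\to[-1,1]$ with $\psi(0)=1/2$, $\psi(\alpha)=-1$ and $\psi(-\alpha)=0$. Replace member 1's comparison bets by
$$\pm\,\mathbf 1\{y_k=\bar y\}\;\psi(t_2-t_1)\;\operatorname{dist}(t_1,[0,\ell_k]),$$
and treat member 2 symmetrically. The difference $t_2-t_1$ equals $0$ with probability $1/2$ and $\alpha$ with probability $1/4$. The expected value of this bet is therefore
$$\pm\tfrac14\operatorname{dist}(t_1,[0,\ell_k])\,\big[m(y_k=\bar y\mid r_1,t_1)-m(y_k=\bar y\mid r_1,t_1+\alpha)\big].$$
The distance is positive exactly when $t_1$ and $t_1+\alpha$ lie in the same $F_k$-class.

All payoffs are now jointly continuous. Steps 4 and 5 apply unchanged, once we also delete the countably many orbits that contain a discontinuity of a label. ∎
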